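\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,paralist,algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\hatE}{\widehat{\mathbb{E}}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\load}{\mathrm{load}}
\newcommand{\simi}{\mathrm{sim}}
\newcommand{\Peel}{\mathrm{Peel}}
\SetKwInOut{Input}{input}
\SetKwInOut{Output}{output}

\title{Conditional Sparse Linear Regression with Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In conditional sparse linear regression, one looks for a sparse linear rule
together with a $k$-DNF describing a segment of the population on which the rule
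is accurate. Juba gave a polynomial-time algorithm for the case where some rule
is accurate on {\em all} of some segment. We allow the rule to fail on an
arbitrary $\nu$ fraction of the segment. For constant $k$ and constant sparsity,
we find a segment of nearly the same probability with failure rate
$O(n^{0.31k})\nu$, up to a small additive error, where $n$ is the number of
Boolean attributes. If the terms of the output may carry threshold tests, the
factor improves to $\tilde O(n^{k/4})$. The best factor available from earlier
work, for either kind of output, is $\tilde O(n^{k/3})$. The same bounds hold
for $\ell_p$ losses. Our algorithms also improve the approximation factor for
agnostically learning disjunctions from about $n^{1/3}$ to $\tilde O(n^{1/4})$,
and that for Red-Blue Set Cover with $N$ sets from $\tilde O(N^{1/3})$ to
$\tilde O(N^{0.31})$.
\end{abstract}

\section{Introduction}
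A linear rule on a few variables may describe part of a population well even
when it describes the whole population badly. {\em Conditional sparse linear
regression}, introduced by Juba~\cite{juba17}, is the task of finding such a
rule along with a description of where it applies. The main theorem of that work
solves the task in polynomial time, provided that the rule is within $\epsilon$
of the response with probability~$1$ on the segment. This hypothesis is fragile.
The algorithm discards a term of the condition as soon as the term covers one
badly fit example, so a few outliers can make it discard the entire segment.

All known efficient algorithms that tolerate outliers under arbitrary
distributions lose a polynomial factor in the error. The difficulty is that
terms overlap. The terms of a good condition may all cover the {\em same}
outliers, so that their union is much better than any one of them suggests. Our
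aim is to reduce the factor that this costs.

\subsection{Our results}
We give two guarantees. In the first the output condition is a $k$-DNF. In the
second it is a {\em guarded} $k$-DNF, a polynomial-size circuit in which each
term is conjoined with $O(\log n)$ threshold tests
(Definition~\ref{def-guarded}).

\begin{theorem}[Conditional sparse linear regression with outliers]\label{mainthm}
Fix constants $s$ and $k$. Let $D$ be any distribution over $(\vec x,\vec y,z)
\in\{0,1\}^n\times\bbR^d\times\bbR$ for which some $k$-DNF $c$ and $s$-sparse
$\vec a$ satisfy
\[
\Pr_D\big[|\langle\vec a,\vec y\rangle-z|>\epsilon\ \big|\ c(\vec x)=1\big]\le\nu
\qquad\text{and}\qquad \Pr_D[c(\vec x)=1]\ge\mu .
\]
Given $\epsilon,\mu,\delta\in(0,1)$, $\gamma\in(0,1/2]$, and examples from $D$,
in time polynomial in $n$, $d$, $1/\mu$, $1/\gamma$, and $\log 1/\delta$ we can
find an $s$-sparse $\vec a'$ and a condition $c'$ such that with probability
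$1-\delta$,
\[
\Pr_D\big[|\langle\vec a',\vec y\rangle-z|>\epsilon\ \big|\ c'(\vec x)=1\big]
\le 2\alpha\nu+\gamma
\qquad\text{and}\qquad \Pr_D[c'(\vec x)=1]\ge(1-\gamma)\mu ,
\]
where we may choose either of the following:
\begin{compactenum}
\item $c'$ is a $k$-DNF and $\alpha=O(n^{0.31k}\log\frac1\gamma)$;
\item $c'$ is a guarded $k$-DNF and $\alpha=O(n^{k/4}\log^2n\,\log\frac1\gamma)$.
\end{compactenum}
\end{theorem}

The case $\nu=0$ of the first part is Theorem~1 of~\cite{juba17}, although our
polynomials are larger. We obtain the same factors for expected $\ell_p$ error
(Corollary~\ref{cor-lp}). We also show that $k$-DNFs can be agnostically learned
with error $O(n^{k/4}\log^2n)\cdot\OPT+\gamma$ (Corollary~\ref{cor-agnostic}).

Candidates for the linear rule can be enumerated much as in~\cite{juba17}, so
the new work is in finding the condition. For the exponent $1/4$, we trim from
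each term the points that resemble many of its outliers. We show that the points
trimmed from {\em any} good condition can be covered cheaply. If a term keeps
most of its outliers, then it is correlated with few other terms, and a minimum
cut among those terms recovers much of the unknown condition. For the exponent
$0.31$, we consider the terms that cover a single outlier. Either we can make
progress within this smaller family, or it reveals many more outliers of the
unknown condition. In the latter case those outliers identify a second small
family on which we can recurse.

\subsection{Related work}
Hainline, Juba, Le, and Woodruff~\cite{hjlw19} extended conditional sparse
regression to $\ell_p$ losses. They retain nearly all of the probability of the
segment and increase the loss by a factor $\tilde O(n^{k/2})$, or by $\tilde
O(g)$ if the condition has only $g$ terms. Like them, we run a condition search
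for each rule on a list of candidates. Their search is that of Zhang, Mathew,
and Juba~\cite{zmj17}, which adapts Peleg's algorithm~\cite{peleg07} for {\em
Red-Blue Set Cover}~\cite{cdkm00}. Later work~\cite{cjllr20,jl22} treats dense
rules under assumptions on the covariances or moments of the data, and is not
comparable to ours.

The closest work is by Chlamt\'a\v{c}, Makarychev, and Vakilian~\cite{cmv23},
who gave an $\tilde O(N^{1/3})$-approximation for Red-Blue Set Cover with $N$
sets and for its partial version. Using it as the condition search gives
$\alpha=\tilde O(n^{k/3})$ in Theorem~\ref{mainthm}, so we regard this as the
bound to beat. Richer output representations were not known to help. For
agnostic learning of $k$-DNFs by arbitrary hypotheses, the best polynomial-time
factor we know of is $O(n^{k/3+\xi})$ for any constant $\xi>0$, due to Awasthi,
Blum, and Sheffet~\cite{abs10}. Diakonikolas, Kane, and Ren~\cite{dkr25} obtain
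smaller factors in subexponential time.

The exponent $1/4$ was previously reached by Chlamt\'a\v{c}, Dinitz, and
Makarychev~\cite{cdm17} for {\em Minimum $k$-Union}. There only the number of
chosen sets matters, whereas we must account for the overlap in what they cover.
We borrow several ideas from these works. Paying in advance for points of high
degree appears in~\cite{peleg07,cdm17,cmv23}, and restricting to the sets through
one point appears in~\cite{cdm17,cmv23}. Our minimum cut plays the role of the
least expanding set computation of~\cite{cdm17}. Our passage from sets to points
and back is a weighted form of their ``backbone'' step, which descends from
Bhaskara et al.~\cite{bccfv10}.

\section{Problem definition and background}
Throughout, $T_1,\ldots,T_N$ are the $N=O(n^k)$ terms with at most $k$ literals.
We assume $N\ge2$ and write $L=\lceil\log_2N\rceil$ and $\lambda=1+\ln N$, so that
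$\sum_{i\le N}1/i\le\lambda$. Numerical inputs are rational, and running times
are also polynomial in their bit length.

\begin{definition}[Guarded $k$-DNF]\label{def-guarded}
Put $T_i^0=T_i$. For $0\le j<L$, let $T_i^{j+1}$ be the conjunction of $T_i^j$
with two linear threshold functions of $(T_1^j,\ldots,T_N^j)$. A {\em guarded
$k$-DNF} is a disjunction of some of the $T_i^j$, for some choice of these
threshold functions.
\end{definition}

There are $2^{O(N^2)}$ threshold functions of $N$ bits, and hence $2^{O(N^3L)}$
guarded $k$-DNFs. Every $k$-DNF is one of them.

Once a sample and a linear rule are fixed, we are left with a covering problem.
Its points are the examples, weighted by their losses, and its sets are given by
the terms.

\begin{definition}[Weighted condition search]
We are given a finite set $V$ with weights $w\ge0$, sets $S_1,\ldots,S_N
\subseteq V$, a set $K\subseteq V$ of {\em wanted} points, an integer $h\ge1$, and
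$\gamma\in(0,1/2]$. A set $Y\subseteq V$ {\em captures} the points of $Y\cap K$.
For $Q\subseteq[N]$ write $S_Q=\bigcup_{i\in Q}S_i$, and let $\OPT$ be the least
weight of an $S_Q$ that captures at least $h$ points. An {\em
$\alpha$-approximation} is a set of weight at most $\alpha\cdot\OPT$ that captures
at least $(1-\gamma)h$ points. It is {\em proper} if it has the form $S_Q$.
\end{definition}

Improper solutions are of use only if they have short descriptions, as ours
will. Feasibility is trivial to check, and if $\OPT=0$ we can take all sets of
weight zero, so we disregard these cases. We may guess a positive quantity such
as $\OPT$ to within a factor of two, by trying polynomially many powers of two
and keeping the lightest solution found.

We will use the usual analysis of greedy covering in the following form. Suppose
that a solution $Y$ is built by adding one set at a time. The {\em deficit} is
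$u=h-|Y\cap K|$, and the {\em gain} of a set $F$ is $g(F)=\min\{u,|(F\cap K)
\setminus Y|\}$. A {\em fractional cover} of $X\subseteq V$ by a family $\calF$
consists of numbers $\xi_F\ge0$ with $\sum_{F\ni v}\xi_F\ge1$ for all $v\in X$. Its
{\em cost} is $\sum_F\xi_Fw(F)$.

\begin{lemma}[Greedy covering]\label{greedy}
(a) If every added set has $g(F)\ge1$ and $w(F)/g(F)\le C/u$, then $w(Y)\le
C(1+\ln\frac1\gamma)$ when the deficit first falls to $\gamma h$ or below.
(b) If a set capturing at least $h$ points has a fractional cover by $\calF$ of
cost at most $C$, then $\calF$ contains such an $F$ whenever $u\ge1$.
\end{lemma}
\begin{proof}
For (a), each step but the last costs at most $Cg/u\le C\ln\frac u{u-g}$, and these
bounds telescope. The last step costs at most $C$. For (b), the covered set has
at least $u$ wanted points outside $Y$. Summing the covering inequality over
exactly $u$ of them gives $\sum_F\xi_Fg(F)\ge u$, while $\sum_F\xi_Fw(F)\le C$.
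\end{proof}

\section{Algorithms for weighted condition search}

\subsection{Guarded conditions}
Algorithm~\ref{alg-trim} builds a single family of sets that cheaply covers every
light union $S_Q$. It uses an integer $A$ with $N^{1/4}\lambda^{3/4}\le A\le
2N^{1/4}\lambda^{3/4}$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\Input{Sets $S_1,\ldots,S_N\subseteq V$, weights $w$, and a budget $b>0$.}
\Output{A family $\calF$ of subsets of $V$.}
\Begin{
Put $\tau=N/(Ab)$, $S_i^0=S_i$ for all $i$, and $\calF=\{S_1,\ldots,S_N\}$.\;
\For{$j=0,\ldots,L-1$}{
 Write $R_i=S_i^j$, $r_i=w(R_i)$, and $I=\{i:r_i>0\}$. Define
 \[
 \load(v)=\sum_{l\in I:\,v\in R_l}\frac1{r_l},\quad
 V^\circ=\{v:\load(v)\le\tau\},\quad
 \simi(v,Y)=\sum_{l\in I:\,v\in R_l}\frac{w(R_l\cap V^\circ\cap Y)}{r_l^2}.
 \]
 \ForAll{$i\in[N]$}{
  Put $S_i^{j+1}=\{v\in R_i\cap V^\circ:\simi(v,R_i)\le\tau/A\}$ and add it to
  $\calF$.\;
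  Sort the indices $l\in I$ by decreasing $q_i(l)=w(S_i^{j+1}\cap R_l)/r_l$.\;
  \ForAll{prefixes $W$ of this order and $p\in[N]$}{
   Find $M\subseteq W$ minimizing $w(S_M)-2b|M|/p$, and add $S_M$ to $\calF$.\;
  }
 }
}
\Return{$\calF$.}
}
\caption{Trim-and-cut}\label{alg-trim}
\end{algorithm}

\begin{theorem}[Covering all light unions]\label{coverthm}
Algorithm~\ref{alg-trim} runs in polynomial time. For every $Q^*\subseteq[N]$ with
$w(S_{Q^*})\le b$, the set $S_{Q^*}$ has a fractional cover by $\calF$ of cost at most
$(10AL+1)b=O(N^{1/4}\log^2N)\,b$.
\end{theorem}
\begin{proof}
The minimization is a minimum cut problem: join a source to each $l\in W$ with
capacity $2b/p$, each $l$ to each $v\in S_l$ with infinite capacity, and each $v$ to a
sink with capacity $w(v)$. So the running time is polynomial.

Let $X=S_{Q^*}$. Call $i$ {\em stable} in round $j$ if $r_i>0$ and $w(S_i^{j+1})\ge
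r_i/2$. In the first three parts of the proof we fix a round $j$ and write
$R_i'=S_i^{j+1}$.

\paragraph{Part 1: Covering the trimmed points.}
Give $R_l$, for $l\in I$, the coefficient
\[
\xi_l=\frac1{\tau r_l}+\frac A\tau\cdot\frac{w(R_l\cap V^\circ\cap X)}{r_l^2}.
\]
A point $v$ is covered to the extent $\load(v)/\tau+A\,\simi(v,X)/\tau$. If $v\in R_i
\setminus R_i'$ with $i\in Q^*$, then either $\load(v)>\tau$ or $\simi(v,X)\ge
\simi(v,R_i)>\tau/A$. So all such points are covered. The cost is
\[
\sum_{l\in I}\xi_lr_l=\frac{|I|}\tau+\frac A\tau\sum_{v\in X\cap V^\circ}w(v)\load(v)
\le2Ab.
\]

\paragraph{Part 2: Finding a prefix rich in stable indices.}
Let $Q\subseteq Q^*$ be any set of $t\ge1$ indices that are stable in this round.
Put $\psi(v)=\sum_{i\in Q:\,v\in R_i'}1/r_i$. This function is supported on $X$, and
$\sum_vw(v)\psi(v)\ge t/2$ by stability. The Cauchy--Schwarz inequality gives
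\[
\frac{t^2}{4b}\le\sum_vw(v)\psi(v)^2=\sum_{i,l\in Q}\frac{w(R_i'\cap R_l')}{r_ir_l}
\le\sum_{i\in Q}\frac1{r_i}\sum_{l\in Q}q_i(l).
\]
We may therefore fix $i\in Q$ with $\sum_{l\in Q}q_i(l)\ge r_it/(4b)$. On the other
hand, $R_i'\subseteq R_i\cap V^\circ$, so the trimming rule ensures
\[
\|q_i\|_2^2\le\sum_{l\in I}\frac{w(R_i'\cap R_l)\,w(R_l\cap V^\circ\cap R_i)}{r_l^2}
=\sum_{v\in R_i'}w(v)\,\simi(v,R_i)\le\frac{r_i\tau}A=\frac{r_iN}{A^2b}.
\]
Let $q_{(1)}\ge q_{(2)}\ge\cdots$ be the sorted values of $q_i$, with
$q_{(|I|+1)}=0$. Let $p_e$ be the number of members of $Q$ among the first $e$
indices, and let $\rho=\max_ep_e/\sqrt e$. Summing by parts twice, and then using
$\sqrt e-\sqrt{e-1}\le1/\sqrt e$ and Cauchy--Schwarz, we get
\[
\sum_{l\in Q}q_i(l)=\sum_e(q_{(e)}-q_{(e+1)})p_e
\le\rho\sum_eq_{(e)}(\sqrt e-\sqrt{e-1})\le\rho\sqrt\lambda\,\|q_i\|_2 .
\]
Hence there is a prefix $W$ for which $P=W\cap Q$ and $p=|P|\ge1$ satisfy
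\begin{equation}\label{prefix}
\frac{|W|}{p^2}=\frac1{\rho^2}\le\frac{16\lambda Nb}{A^2r_it^2}.
\end{equation}

\paragraph{Part 3: Covering the stable sets.}
Let $M$ be the minimizer found for this $W$ and $p$. Comparing $M$ with the empty
set shows that $w(S_M)\le2b|W|/p$. Comparing it with $M\cup P$ shows that
$2b|P\setminus M|/p\le w(S_P)\le b$, so $|P\cap M|\ge p/2$.

Say that a member of $\calF$ {\em settles} $l$ if it contains $R_l$. The set $S_M$
settles indices of $Q$ at a cost of at most $4b|W|/p^2$ each. The set $R_i$ settles
$i$ at cost $r_i$. By~\eqref{prefix}, the smaller of these two rates is at most
\[
\sqrt{r_i\cdot\frac{4b|W|}{p^2}}\le\frac{8\sqrt{\lambda N}}A\cdot\frac bt .
\]
Start with $Q$ equal to all stable indices of $Q^*$. Take the set with the better
rate, remove the settled indices from $Q$, and repeat. This settles every stable
index at total cost at most $8\lambda^{3/2}\sqrt N\,b/A\le8Ab$.

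\paragraph{Part 4: Combining the rounds.}
If $i\in Q^*$ is never stable, then $w(S_i^L)\le2^{-L}b\le b/N$. We take all of
these sets $S_i^L$, at total cost at most $b$, along with the covers from Parts~1
and~3 for every round. Consider $v\in S_i$ with $i\in Q^*$. If $v$ is ever trimmed
from this set, it is covered by Part~1. Otherwise it lies in every $S_i^j$, and is
covered by Part~3 or by $S_i^L$. The total cost is at most $10ALb+b$.
\end{proof}

Guessing $b$ and applying Lemma~\ref{greedy} to $\calF$ gives the following.

\begin{corollary}\label{guardedsearch}
An $O(N^{1/4}\log^2N\log\frac1\gamma)$-approximation for weighted condition search
that is a union of sets $S_i^j$ from one run of Algorithm~\ref{alg-trim} can be
found in polynomial time.
\end{corollary}

\subsection{$k$-DNF conditions}
We now consider solutions in which no set may be trimmed.

\begin{theorem}[Proper condition search]\label{properthm}
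A proper $O(N^{0.31}\log\frac1\gamma)$-approximation for weighted condition search
can be found in polynomial time.
\end{theorem}

Taking $h=|K|$ and $\gamma=1/(2|K|)$, we obtain an
$O(N^{0.31}\log(2|K|))$-approximation for Red-Blue Set Cover with blue set $K$, even
with weights on the red elements.

Fix $\theta=0.309$. In this subsection $A=N^\theta$. Let $\deg_Q(v)$ be the number
of $i\in Q$ with $v\in S_i$. Our recursion will compete with the benchmark
\[
f_a(Q)=\sum_vw(v)\min\{a,\deg_Q(v)\}\qquad(a\ge1).
\]
For every $Y\subseteq V$ we have
\begin{equation}\label{soft}
w(S_Q)\le f_a(Q)\le a\,w(Y)+\sum_{i\in Q}w(S_i\setminus Y),
\end{equation}
and in particular $f_a(Q)\le a\,w(S_Q)$.

For nonempty $W\subseteq[N]$ and $\sigma,\beta>0$, the procedure
$\Peel(W,\sigma,\beta)$ starts with $E=\emptyset$. While some $v\notin E$ has
\[
\sum_{i\in W:\,v\in S_i}\frac1{\sigma+w(S_i\setminus E)}>\frac{|W|}\beta,
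\]
it adds $v$ to $E$. It then returns $E$.

\begin{lemma}[Peeling]\label{peel}
Let $E=\Peel(W,\sigma,\beta)$.
(a) $w(E)\le\beta\ln(1+\max_{i\in W}w(S_i)/\sigma)$.
(b) Suppose that $\emptyset\ne P\subseteq W$ and $Y\subseteq V$ satisfy
$w(S_i\setminus Y)\le\sigma$ for all $i\in P$, and that $\beta\ge4w(Y)|W|/|P|$. Then
$w(S_i\setminus E)\le3\sigma$ for at least half of the $i\in P$.
\end{lemma}
\begin{proof}
Adding $v$ decreases $\sum_{i\in W}\ln(1+w(S_i\setminus E)/\sigma)$ by at least
$w(v)|W|/\beta$, which gives (a). For (b), multiply the stopping condition by $w(v)$
and sum over $v\in Y\setminus E$ to obtain
\[
\sum_{i\in P}\frac{w((S_i\cap Y)\setminus E)}{\sigma+w(S_i\setminus E)}
\le\frac{w(Y)|W|}\beta\le\frac{|P|}4 .
\]
Each numerator is at least $w(S_i\setminus E)-\sigma$. So an index with
$w(S_i\setminus E)>3\sigma$ contributes more than $1/2$.
\end{proof}

The next lemma is the main step. It shows that some part of any good solution
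can be bought directly, or can be isolated in a polynomially smaller instance.

\begin{lemma}[Isolating part of a solution]\label{isolate}
Let $N$ exceed a sufficiently large constant, and let $t_0\in[N]$, $0<r\le N$, and
$U\subseteq[N]$. Suppose that $r/2<w(S_i)\le r$ for all $i\in U$, and that
$\deg_U(v)\le2Nr/t_0$ whenever $w(v)>0$. In polynomial time we can list pairs
$(W,E)$, with $W\subseteq U$ and $E\subseteq V$, that have the following property.
For every $Q\subseteq U$ with $f_A(Q)\le|Q|=t_0$, there are a listed pair and a
nonempty $P\subseteq Q\cap W$ such that
\begin{compactenum}[(i)]
\item $w(E)+\sum_{i\in P}w(S_i\setminus E)=O(|P|)$, or
\item $|W|\le N^{0.997}$ and $f_{|W|^\theta}(P)=O(|P|)$.
\end{compactenum}
\end{lemma}
\begin{proof}
Let $J=10^4$ and $\Gamma=N^{1/J}$. We write $\lesssim$ for inequality up to constants
and powers of $\log N$.

\paragraph{The list.}
We list $(U,\emptyset)$. For each $v$ such that $W_v=\{i\in U:v\in S_i\}$ is
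nonempty, each $0\le j<J$, and each power of two $\beta\in[1,8N^2]$, we compute
$E=\Peel(W_v,4^j,\beta)$ and list $(W_v,E)$. We also list $(W',E)$ for each of the at
most $N$ nonempty sets of the form $W'=\{i\in U:w(S_i\cap E)\ge\rho\}$.

\paragraph{Passing to a minimal solution.}
Replace $Q$ by a minimal nonempty subset that still satisfies $f_A(Q)\le|Q|$. Put
$t=|Q|$ and $\Delta=2Nr/t$, so that $\deg_U(v)\le\Delta$ whenever $w(v)>0$. By
minimality,
\begin{equation}\label{minimal}
f_A(Q)-f_A(Q\setminus P)\le|P|\qquad\text{for all }P\subseteq Q.
\end{equation}
Let $H=\{v:\deg_Q(v)>A\}$. Then $w(H)\le t/A$. Taking $P=\{i\}$ in~\eqref{minimal}
shows that $w(S_i\setminus H)\le1$ for all $i\in Q$. Moreover,
\begin{equation}\label{spread}
A\,w(Y)\le\sum_{i\in Q}\min\{1,w(S_i\cap Y)\}\qquad\text{for all }Y\subseteq H.
\end{equation}
To see this, take $P=\{i\in Q:w(S_i\cap Y)\ge1\}$ in~\eqref{minimal}. Every point
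contributes a nonnegative amount to the left side, and the points of $Y$
contribute at least $A\,w(Y)-\sum_{i\in Q\setminus P}w(S_i\cap Y)$.

\paragraph{The sets through one point.}
If $r\le4^{J+1}$, then (i) holds for $(U,\emptyset)$ and any single index of $Q$.
So assume $r>4^{J+1}$. Each $i\in Q$ then has $w(S_i\cap H)\ge r/4$. Since $w(H)\le
t/A$, some $v$ of positive weight has $\deg_Q(v)\ge Ar/4$. Put $W=W_v$ and $P_0=Q\cap
W$. As $Ar/4\le|P_0|\le t$, we have $|W|\le\Delta\le8N/A\le N^{0.997}$.

Starting from $P_0$ and $Y_0=H$, we construct decreasing sequences $P_j$ and $Y_j$
for $j\le J$ such that
\[
|P_j|\ge2^{-j}|P_0|\qquad\text{and}\qquad w(S_i\setminus Y_j)\le4^j\ \text{ for all }i\in P_j.
\]
These conditions imply $1\le r/2-4^J\le w(Y_j)\le w(H)\le N$. Given $P_j$ and $Y_j$,
let $\beta_j$ be the least power of two that is at least $4w(Y_j)|W|/|P_j|$. It lies
in $[1,8N^2]$. Put
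\[
E_j=\Peel(W,4^j,\beta_j),\qquad Y_{j+1}=Y_j\cap E_j,\qquad
P_{j+1}=\{i\in P_j:w(S_i\setminus E_j)\le3\cdot4^j\}.
\]
By Lemma~\ref{peel}(b), both conditions continue to hold.

Since all $w(Y_j)$ lie in $[1,N]$, some $j<J$ has $w(Y_j)\le\Gamma w(Y_{j+1})$. Fix it,
and write $E=E_j$, $Y=Y_{j+1}$, $P=P_{j+1}$, and $\phi=w(Y)$. Lemma~\ref{peel}(a) gives
\begin{equation}\label{weightE}
w(E)\lesssim\frac{\Gamma\phi\Delta}{Ar}\lesssim\frac{\Gamma\phi N}{At}.
\end{equation}

\paragraph{Three ways to finish.}
First, we may recurse on $W$. By~\eqref{soft}, $f_{|W|^\theta}(P)\le(C_1+4^J)|P|$, where
\[
C_1=\frac{|W|^\theta\phi}{|P|}\lesssim\Big(\frac{Nr}t\Big)^\theta\frac\phi{Ar}
=\phi\,t^{-\theta}r^{\theta-1}.
\]
So (ii) holds if $C_1\le1$. Second, we may buy $E$. We have
$w(E)+\sum_{i\in P}w(S_i\setminus E)\le(C_2+4^J)|P|$, where
\[
C_2=\frac{w(E)}{|P|}\lesssim\Gamma N^{1-2\theta}\phi\,t^{-1}r^{-1}.
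\]
So (i) holds if $C_2\le1$.

Third, we may recurse on the sets that meet $E$ heavily. Since $Y\subseteq E\cap H$,
\eqref{spread} shows that the numbers $\min\{1,w(S_i\cap E)\}$ for $i\in Q$ sum to at
least $A\phi$. Thus for some $p\le t$, the $p$th largest of them, say $\rho$, is at
least $A\phi/(\lambda p)$. As $\rho\le1$, we also have $p\ge A\phi/\lambda$. The listed
set $W'=\{i\in U:w(S_i\cap E)\ge\rho\}$ contains a set $P'$ of $p$ indices from $Q$. By
the degree bound and~\eqref{weightE},
\[
|W'|\le\frac{\Delta\,w(E)}\rho\lesssim\frac{\Gamma N^2rp}{A^2t^2}.
\]
Applying~\eqref{soft} with the set $H$ gives $f_{|W'|^\theta}(P')\le(C_3+1)p$, where
\[
C_3=\frac{|W'|^\theta\,t}{Ap}\lesssim\Gamma A^{1-2\theta}r^\theta t^{1-2\theta}p^{\theta-1}
\lesssim\Gamma N^{-\theta^2}\phi^{\theta-1}t^{1-2\theta}r^\theta .
\]
If $C_3\le N^{-0.001}$, then $|W'|^\theta\le AC_3\le N^{\theta-0.001}$, and so
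$|W'|\le N^{0.997}$. In that case (ii) holds for $W'$ and $P'$.

\paragraph{One of the three succeeds.}
Let $\kappa=1-3\theta+\theta^2=0.168481$, and consider
$C_1^\theta C_2^\kappa C_3^{1-\theta}$. In our bound for this product, the exponent of
$\phi$ is $\theta+\kappa-(1-\theta)^2=0$. The exponent of $t$ is
$-\theta^2-\kappa+(1-2\theta)(1-\theta)=0$, and that of $r$ is $-\kappa<0$. The exponent
of $\Gamma$ is less than $1$, and that of $N$ is
\[
\kappa(1-2\theta)-\theta^2(1-\theta)=1-5\theta+6\theta^2-\theta^3<-0.0016 .
\]
As $r>1$, we find $C_1^\theta C_2^\kappa C_3^{1-\theta}\lesssim N^{-0.0015}$. The three
exponents sum to $1+\kappa<1.2$, so $\min\{C_1,C_2,C_3\}\le N^{-0.001}$ for large $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{properthm}]
Say that a polynomial-time algorithm has {\em excess} $\zeta$ if it returns an $S_M$
capturing at least $h/2$ points, with $w(S_M)=O(N^\zeta)f_{N^\theta}(Q)$ for every $Q$
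such that $S_Q$ captures at least $h$ points. By Lemma~\ref{greedy}, the {\em plain
greedy} algorithm on $S_1,\ldots,S_N$ achieves weight at most $2\sum_{i\in Q}w(S_i)$.
It therefore has excess $1$. We show how to turn an algorithm with excess
$\zeta>0$ into one with excess $0.998\zeta$. For $N$ below the constant of
Lemma~\ref{isolate}, we use plain greedy.

\paragraph{Preprocessing.}
Let $Q^*$ minimize $f_A$ among solutions capturing at least $h$ points, and guess
$b$ with $f_A(Q^*)\le b\le2f_A(Q^*)$. Let $U_0=\{i:w(S_i)\le b\}$, which contains $Q^*$.
Compute $Z=\Peel(U_0,b/N,b)$ and reset the weights on $Z$ to zero. By
Lemma~\ref{peel}(a), this changes the weight of any solution by $O(b\log N)$. From
now on we use the new weights.

For each of the $L$ values $r\in\{b,b/2,b/4,\ldots\}$ exceeding $b/N$, let
$U_r=\{i\in U_0:r/2<w(S_i)\le r\}$. By the stopping condition of $\Peel$, every $v$ of
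positive weight has $\deg_{U_r}(v)\le(b/N+r)N/b\le2Nr/b$. So for every $t_0\in[N]$,
Lemma~\ref{isolate} applies to $U_r$ once the weights and $r$ are multiplied by
$t_0/b$. We combine all of the resulting lists, and add the pair $(U_0,\emptyset)$.

\paragraph{Partitioning the optimum.}
A {\em piece} is a nonempty set $P\subseteq W$, for a listed pair $(W,E)$, together
with a {\em price}. The price is either $w(E)+\sum_{i\in P}w(S_i\setminus E)$ or,
provided that $|W|\le N^{0.997}$, the quantity $f_{|W|^\theta}(P)$.

Every nonempty $Q\subseteq Q^*$ contains a piece of price $O(Lb|P|/|Q|)$. Indeed, if
some $i\in Q$ has $w(S_i)\le b/N$, we take $P=\{i\}$. Otherwise some $U_r$ contains
$t_0\ge|Q|/L$ members of $Q$. We have $f_A(Q\cap U_r)\le b$, which becomes $t_0$ after
scaling, so Lemma~\ref{isolate} supplies a piece of price $O(|P|b/t_0)$. Removing
pieces one at a time, we partition $Q^*$ into pieces of total price
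$O(L\lambda b)=O(b\log^2N)$. This partition is used only in the analysis.

\paragraph{The new algorithm.}
We build a solution greedily. When the deficit is $u$, we take the uncaptured
points of $K$ as the wanted points, and consider every listed pair $(W,E)$ and
every feasible target $h'\in[u]$. We run plain greedy on the sets of $W$, with the
weights on $E$ set to zero. If $|W|\le N^{0.997}$, we also run the old algorithm on
the sets of $W$. Among all the outputs we add the one with the least ratio of
weight to gain. This takes polynomial time.

At least $u$ wanted points of $S_{Q^*}$ remain. Assign exactly $u$ of them to pieces
of the partition that cover them. Some piece receives $h'\ge1$ points and has price
$O(b\log^2N)h'/u$. The call corresponding to this piece and $h'$ returns a set with
gain at least $h'/2$ and weight $O(N^{0.997\zeta})$ times the price. By
Lemma~\ref{greedy}(a), we capture $h/2$ points with total weight
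$O(N^{0.997\zeta}b\log^2N)=O(N^{0.998\zeta})b$, as claimed.

After a constant number of these transformations, the excess is at most $0.001$.
Since $f_A(Q)\le N^{0.309}w(S_Q)$, the resulting algorithm captures $h/2$ points with
weight $O(N^{0.31})\OPT$. Finally, we run it up to $\lceil\log_2\frac1\gamma\rceil$
times, each time on the uncaptured wanted points with the deficit as the target.
The optimal solution remains feasible in every run, and every run halves the
deficit.
\end{proof}

\section{Algorithms for conditional sparse linear regression}

We now combine the searches above with an enumeration of linear rules. Let
$\ell_{\vec a}(\vec y,z)$ be $1$ if $|\langle\vec a,\vec y\rangle-z|>\epsilon$ and $0$
otherwise. Let {\sf Search} be the algorithm of either Theorem~\ref{properthm} or
Corollary~\ref{guardedsearch}, run with $\gamma/4$ in place of $\gamma$, and let
$\alpha\ge1$ be its approximation factor.

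When $S_i$ is the set of examples satisfying $T_i$, the output of {\sf Search} is
the set of examples satisfying a $k$-DNF or a guarded $k$-DNF, respectively. For
the latter, note that $\load(v)$ and $\simi(v,R_i)$ are linear functions of the bits
that record which sets $R_l$ contain $v$. The two inequalities defining $S_i^{j+1}$
thus give the two threshold functions of Definition~\ref{def-guarded}.

\begin{algorithm}[ht]
\DontPrintSemicolon
\Input{Examples $(\vec x^{(j)},\vec y^{(j)},z^{(j)})$ for $j\in[m]$, and
$\epsilon,\mu,\gamma$.}
\Output{An $s$-sparse linear rule and a condition.}
\Begin{
Put $V=K=[m]$ and $S_i=\{j:T_i(\vec x^{(j)})=1\}$ for $i\in[N]$.\;
\ForAll{sets of $s$ coordinates, $G\subseteq[m]$ with $|G|\le s$, and
$\sigma\in\{\pm1\}^G$}{
 Find any $\vec a$ supported on these coordinates with
 $\langle\vec a,\vec y^{(j)}\rangle-z^{(j)}=\sigma_j\epsilon$ for all $j\in G$. If there
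 is none, skip this iteration.\;
 \For{$h=1,\ldots,m$}{
  Run {\sf Search} with target $h$ and weights
  $w(j)=\ell_{\vec a}(\vec y^{(j)},z^{(j)})$ to obtain a condition $c$.\;
  \lIf{$c$ holds on at least $(1-\gamma/2)\mu m$ examples}{record $(\vec a,c)$.}
 }
}
\Return{the recorded pair with least average loss on the examples satisfying its
condition.}
}
\caption{Enumerate-and-cover}\label{alg-main}
\end{algorithm}

\begin{theorem}[Sparse regression with outliers -- full statement of
Theorem~\ref{mainthm}]\label{fullthm}
Under the hypotheses of Theorem~\ref{mainthm}, Algorithm~\ref{alg-main} with
\[
m=O\left(\frac{\alpha^2}{\gamma^2\mu^2}\Big(n^{3k}\log n+\log d+\log\frac1\delta\Big)\right)
\]
examples runs in polynomial time. With probability $1-\delta$ it returns $\vec a'$
and $c'$ such that $\bbE_D[\ell_{\vec a'}\mid c'(\vec x)=1]\le2\alpha\nu+\gamma$ and
$\Pr_D[c'(\vec x)=1]\ge(1-\gamma)\mu$.
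\end{theorem}
\begin{proof}
There are at most $d^s(2m+1)^sm$ calls to {\sf Search}, so the time is polynomial.

Let $\eta=\gamma\mu/(4\alpha)$, and write $\hatE$ for averages over the sample. Consider
the Boolean functions $\tilde c$ and $\tilde c\cdot\ell_{\tilde a}$, where $\tilde c$ is
a guarded $k$-DNF and $\tilde a$ is $s$-sparse. Once $\tilde c$ and the support of
$\tilde a$ are fixed, they form a class of VC-dimension $O(s)$, since $\ell_{\tilde a}$
indicates a union of two halfspaces in $\bbR^{s+1}$. By Sauer's lemma the whole
class has VC-dimension $O(N^3L+s\log d)$. For a class of VC-dimension $d_0$, a
sample of size $O((d_0+\log\frac1\delta)/\eta^2)$ estimates all expectations to within
$\eta$ with probability $1-\delta$~\cite[Theorem 6.8]{ssbd14}. We assume that this
event occurs.

\paragraph{Completeness part 1: A rule that fits the inliers.}
Let $c$ and $\vec a$ be as promised, and put $\pi=\Pr[c=1]\ge\mu$. Call an example an
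inlier if it satisfies $c$ and has $\ell_{\vec a}=0$. Fix $s$ coordinates containing
the support of $\vec a$. The vectors on these coordinates that fit every inlier to
within $\epsilon$ form a nonempty polyhedron in $\bbR^s$. A minimal face of a
polyhedron is the entire solution set of some of its constraints taken with
equality~\cite[Theorem 8.4]{schrijver86}, and at most $s$ of these equations
suffice. So the algorithm tries some $\hat a$ in this polyhedron, and
$\hatE[c\,\ell_{\hat a}]\le\hatE[c\,\ell_{\vec a}]\le\nu\pi+\eta$.

\paragraph{Completeness part 2: A condition for that rule.}
For $\hat a$ and $h=m\hatE[c]$, the terms of $c$ are a feasible solution. So {\sf
Search} returns a $\hat c$ with
\[
\hatE[\hat c]\ge(1-\gamma/4)(\pi-\eta)\ge(1-\gamma/2)\pi\ge\tfrac34\pi
\qquad\text{and}\qquad\hatE[\hat c\,\ell_{\hat a}]\le\alpha(\nu\pi+\eta).
\]
This pair is recorded, and its average loss is at most $\frac43\alpha(\nu+\eta/\mu)$.

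\paragraph{Soundness: From the sample to the distribution.}
The returned pair has average loss no larger than this, and $\hatE[c']\ge
(1-\gamma/2)\mu\ge\frac34\mu$. Since $\eta\le\gamma\mu/4$, the probability
$\Pr[c'=1]\ge\hatE[c']-\eta$ is at least $(1-\gamma)\mu$ and at least
$\frac34\hatE[c']$. Therefore
\begin{equation}\label{final}
\bbE[\ell_{\vec a'}\mid c'=1]\le\frac43\cdot\frac{\hatE[c'\ell_{\vec a'}]+\eta}{\hatE[c']}
\le\frac{16}9\Big(\alpha\nu+\frac{(\alpha+1)\eta}\mu\Big)
\le2\alpha\nu+\frac{4\alpha\eta}\mu,
\end{equation}
and the last term equals $\gamma$.
\end{proof}

Since {\sf Search} accepts arbitrary weights, it also handles the expected-error
task of Hainline et al.~\cite{hjlw19}.

\begin{corollary}[Conditional sparse $\ell_p$ regression]\label{cor-lp}
Fix $s$, $k$, and an integer $p\ge1$, and let $B\ge1$ and $\nu\in(0,1]$ be given.
Suppose that $\|\vec y\|_2,|z|\le B$ always, and that some $k$-DNF $c$ of probability
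at least $\mu$ and $s$-sparse $\vec a$ with $\|\vec a\|_2\le B$ have
$\bbE[|\langle\vec a,\vec y\rangle-z|^p\mid c=1]\le\nu$. In time polynomial in
$n,d,B,1/\nu,1/\mu,1/\gamma$, and $\log1/\delta$, with probability $1-\delta$ we can find an
$s$-sparse $\vec a'$ and a $c'$ of probability at least $(1-\gamma)\mu$ with
$\bbE[|\langle\vec a',\vec y\rangle-z|^p\mid c'=1]=O(\alpha\nu)$. Here $c'$ and $\alpha$
are as in either part of Theorem~\ref{mainthm}.
\end{corollary}
\begin{proof}
As candidate rules, use the polynomially many $s$-sparse vectors of norm at most
$B$ whose entries are multiples of $\nu/(sB)$. Rounding $\vec a$ toward zero gives a
candidate whose predictions differ by at most $\nu\le\nu^{1/p}$. By Minkowski's
inequality its conditional loss is at most $2^p\nu$. Divide all losses by $(2B^2)^p$
so that they lie in $[0,1]$, and let $\eta=\min\{\gamma,\nu/(2B^2)^p\}\,\mu/(4\alpha)$. By
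Hoeffding's inequality and a union bound over rules and conditions, polynomially
many examples estimate all the expectations used above to within $\eta$. The last
two parts of the preceding proof now apply, and after rescaling, \eqref{final}
bounds the loss by $(2^{p+1}\alpha+1)\nu$.
\end{proof}

For classification we can also avoid the factor $\log\frac1\gamma$.

\begin{corollary}[Agnostic learning]\label{cor-agnostic}
Fix $k$. Given examples from any distribution over $\{0,1\}^n\times\{0,1\}$ on which
some $k$-DNF has error $\nu$, in time polynomial in $n$, $1/\gamma$, and $\log1/\delta$
we can find a circuit that, with probability $1-\delta$, has error at most
$O(n^{k/4}\log^2n)\,\nu+\gamma$.
\end{corollary}
\begin{proof}
Draw $m$ examples, and give weight $1$ to the negative ones and $0$ to the positive
ones. For each $b\in[m]$, run Algorithm~\ref{alg-trim} and solve the linear program
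\[
\min_{\xi\ge0}\ \sum_{F\in\calF}\xi_Fw(F)+\sum_{v\text{ positive}}
\max\Big\{0,\,1-\sum_{F\ni v}\xi_F\Big\}.
\]
View each $F$ as a guarded $k$-DNF, and predict $1$ when $\sum_F\xi_FF(\vec x)\ge1/2$.
Every mistake on the sample contributes at least $1/2$ to the objective. We keep
the hypothesis with the fewest mistakes. Suppose that the best $k$-DNF has $b_0$
false positives and $b_1$ false negatives on the sample. By Theorem~\ref{coverthm}
with $b=\max\{1,b_0\}$, we make at most $O(N^{1/4}\log^2N)(b_0+1)+2b_1$ mistakes. Since
$|\calF|=O(N^3L)$, our hypotheses come from a fixed class of size $2^{N^{O(1)}}$. So
polynomially many examples estimate all errors to within a sufficiently small
constant times $\gamma/N$, which gives the claim.
\end{proof}

\section{Challenge: the exponent $1/4$ for $k$-DNF conditions}
A $k$-DNF is easier to interpret than a guarded one, so we would like to have the
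factor of Corollary~\ref{guardedsearch} with a proper solution. We have not
achieved this. The argument of Lemma~\ref{isolate} stops at the root
$\theta\approx0.308$ of $1-5\theta+6\theta^2-\theta^3$. In addition, the constants and
the degree of the running time in Theorem~\ref{properthm} are very large, unlike
those of Algorithm~\ref{alg-trim}.

The exponent $1/4$ is a natural limit for proper condition search. Under the
Hypergraph Dense-vs-Random Conjecture, Red-Blue Set Cover has no polynomial-time
approximation better than $O(N^{1/4-\xi}/\log^2|K|)$ for any constant
$\xi>0$~\cite[Theorem 1.6]{cmv23}. That result does not apply to guarded
conditions, and we do not know whether richer conditions permit an exponent
below $1/4$.

\end{document}
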